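# Batch-Annealed Importance Sampling and the Exact Price of Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable annealed importance sampling (DAIS) gives a trainable lower bound on the log marginal likelihood. Zhang et al. (2021) proved that mini-batch noise makes this bound inconsistent under full momentum refreshment, and conjectured that such fragility is inherent to annealing. We show that it is not, and we determine, up to logarithms, the best rate of any mini-batch importance sampler. Our algorithm runs one chain through the posteriors of nested mini-batches of doubling size, using a continuously differentiable transition. After $K$ single-example evaluations its gap is $\tilde O(1/K)$, the rate of annealing with exact likelihoods and perfect transitions. The constants are polynomial in the dimension, and we assume only smoothness, log-Sobolev inequalities and a finite noise variance $\sigma^2$. Conversely, no mini-batch importance sampler can beat $\sigma^2/(2\mu K)$ on Gaussian posteriors of precision $\mu$. A variant of our algorithm attains this noise term, including its constant. Finally, for smooth strongly log-concave models, the pathwise derivative of our estimate converges to the derivative of the log marginal likelihood with mean squared error $\tilde O(1/K)$.

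## 1 Introduction

To train a model by its marginal likelihood (ML) on a large dataset, one wants a lower bound that is tight, differentiable and computable from mini-batches. Standard variational inference has the last two properties. Annealed importance sampling (AIS; Neal, 2001) has the first: with $K$ perfect transitions its gap is $O(1/K)$.

Zhang et al. (2021) and Geffner and Domke (2021) made AIS differentiable by using uncorrected leapfrog steps. For Bayesian linear regression with full momentum refreshment, Zhang et al. proved a gap of $O(K^{-1/2})$ with exact gradients. With noisy gradients, they proved that the gap stays bounded away from zero for all step sizes. Each noisy step adds error to the bound, and steps small enough to control the total are too small to reach the posterior. They conjectured that the difficulty extends to AIS-style algorithms in general.

We show that all three properties can be had together, at the optimal rate. The main idea is to anneal the noise. Our algorithm, batch-annealed importance sampling (BAIS), keeps its batch and slowly blends in a second batch of the same size. Each doubling takes half as many steps as the previous one, so the average batch size is logarithmic. We pair this schedule with a slice transition that is differentiable and exactly weighted, and whose cost is polylogarithmic in its accuracy.

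We prove that BAIS has gap $\tilde O(1/K)$, where $K$ counts single-example evaluations (Theorem 1). We then give a lower bound for every mini-batch importance sampler, annealed or not (Theorem 2). With a control variate, BAIS matches its constant when the noise is large (Theorem 3). Lastly, we show that differentiating through BAIS estimates the gradient of the log ML at the optimal rate, up to logarithms (Theorem 4).

## 2 Background

### 2.1 Marginal Likelihood Bounds from Mini-Batches

Let $\xi$ be a random *example* with potential $U_\xi:\mathbb R^d\to\mathbb R$, and put
$$U=\mathbb E\,U_\xi,\qquad Z=\int e^{-U},\qquad \pi=e^{-U}/Z .$$
For $n$ data points, take $\xi$ uniform and $U_\xi(\theta)=-\log p(\theta)-n\log p(y_\xi\mid\theta)$, so that $Z$ is the ML. An example may also be a mini-batch of fixed size. Additive gradient noise is the case $U_\xi(\theta)=U(\theta)-\xi\cdot\theta$ with $\mathbb E\xi=0$. One *evaluation* computes the value or gradient of one $U_\xi$ at one point.

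A *mini-batch importance sampler* draws i.i.d. examples, computes with their potentials, and returns a properly weighted pair $(\theta,R)$:
$$\mathbb E\big[e^{R}\varphi(\theta)\big]\le\int\varphi\qquad\text{for all measurable }\varphi\ge0. \tag{1}$$
Variational inference and stochastic DAIS both satisfy (1) with equality. Set $\mathcal L=R-U(\theta)$. Then $\mathbb Ee^{\mathcal L}\le Z$, and
$$\mathrm{gap}:=\log Z-\mathbb E\mathcal L\ \ge\ \mathrm{KL}(\mathrm{Law}(\theta)\,\|\,\pi). \tag{2}$$
To see (2), take $\varphi=\pi e^{g}$ with $g$ bounded, then apply Jensen's inequality and the Donsker–Varadhan formula.

Replacing $U(\theta)$ by an average over fresh examples gives an estimate $\hat{\mathcal L}$ with $\mathbb E\hat{\mathcal L}=\mathbb E\mathcal L$. The full dataset is therefore never needed.

### 2.2 Annealed Importance Sampling

Write $\pi_V\propto e^{-V}$. AIS starts from a tractable density $p_0=e^{-V_0}$ and follows a path of potentials $V_0,V_1,\dots$ to $U$. With perfect transitions, its gap is $\sum_k\mathrm{KL}(\pi_{V_k}\|\pi_{V_{k+1}})$. We control these terms under the following assumption.

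**Assumption 1.** The potentials $V_0$, $U$ and all $U_\xi$ lie in a convex set $\mathcal V$ of $C^2$ functions. Each $V\in\mathcal V$ satisfies $\|\nabla^2V\|_{\rm op}\le L$ and the log-Sobolev inequality $\mathrm{KL}(\nu\|\pi_V)\le\frac1{2\mu}\mathbb E_\nu|\nabla\log(\nu/\pi_V)|^2$, where $0<\mu\le L$. Moreover,
$$\sigma^2:=\mathbb E\|\nabla U_\xi-\nabla U\|^2_{L^2(\pi)}<\infty .$$

Smooth strongly convex potentials qualify. So do their uniformly bounded smooth perturbations, which can be multimodal. We write
$$\kappa=L/\mu,\qquad \Delta=\|\nabla V_0-\nabla U\|_{L^2(\pi)},\qquad H=1+(\Delta^2+\sigma^2)/\mu .$$
The log-Sobolev inequality implies Talagrand's inequality $W_2^2(\nu,\pi_V)\le\frac2\mu\mathrm{KL}(\nu\|\pi_V)$ (Otto and Villani, 2000). Hence, for $V,V'\in\mathcal V$ and $a=\|\nabla V-\nabla V'\|_{L^2(\pi_V)}$,
$$\mathrm{KL}(\pi_V\|\pi_{V'})\le \frac{a^2}{2\mu},\qquad W_2(\pi_V,\pi_{V'})\le \frac a\mu. \tag{3}$$

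## 3 Batch-Annealed Importance Sampling

### 3.1 Annealing the Batch Size

Fix $B=2^J$ and draw $\xi_1,\dots,\xi_B$ once. Define
$$A_{-1}=V_0,\qquad A_j=2^{-j}\sum_{i\le 2^j}U_{\xi_i}\quad(0\le j\le J).$$
Level $j$ interpolates linearly from $A_{j-1}$ to $A_j$ in $T_j=B/2^j$ equal steps. Joining the levels gives a path $V_0,\dots,V_T$ with $T=2B-1$.

The posteriors of $A_{j-1}$ and $A_j$ differ by order $2^{-j}$ in KL divergence. Crossing between them in $T_j$ steps adds order $1/(2^jT_j)$ to the gap, and costs order $2^jT_j$. Every level thus trades cost for accuracy at the same rate, and there are only $J+1$ levels.

> **Algorithm 1 (BAIS).**
> 1. Draw $\theta_0\sim p_0$ and set $R=V_0(\theta_0)$.
> 2. For $k=1,\dots,T$: set $(\theta_k,w_k)=\mathcal T_{V_k}(\theta_{k-1})$, and add $V_k(\theta_k)-V_k(\theta_{k-1})+w_k$ to $R$.
> 3. Return $(\theta_T,R)$, and compute $\hat{\mathcal L}$ from $B$ fresh examples.

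Here $\mathcal T_V$ is a transition that also returns a small weight correction $w$. With $V_{T+1}=U$ and $g_k=V_k-V_{k+1}$, we have
$$\mathcal L=\sum_{k=0}^Tg_k(\theta_k)+\sum_{k=1}^Tw_k. \tag{4}$$

### 3.2 A Differentiable Transition

We build on the proximal sampler (Lee et al., 2021). It draws $y\sim\mathcal N(x,hI)$ and then draws a new $x$ from $Q_y\propto\exp(-V-|\cdot-y|^2/2h)$. We replace the second draw by coordinate-wise slice sampling (Neal, 2003). When $hL<1$, every slice is an interval, and its endpoints can be differentiated implicitly, as in Zoltowski et al. (2021).

To find the endpoints exactly with finitely many evaluations, we slice a spline approximation of $V$. Let $\beta$ be the quadratic B-spline, that is, the density of a sum of three independent uniform variables on $[-\frac12,\frac12]$. For a mesh $\delta$, set
$$\hat V_i(x)=\sum_{n\in\mathbb Z}V(x_{-i},n\delta)\,\beta(x_i/\delta-n).$$
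At most three terms are nonzero.

> **Algorithm 2 (the transition $\mathcal T_V$ from $x$).** Set $w=0$. Repeat the following *proximal step* $2N$ times, then return $(x,w)$.
>
> Draw $y\sim\mathcal N(x,hI)$. Make $r$ sweeps over $i=1,\dots,d$, updating coordinate $i$ as follows.
> 1. Let $F(s)=\hat V_i(x_{-i},s)+(s-y_i)^2/2h$. Draw $\zeta\sim\mathrm{Exp}(1)$ and $u\sim\mathrm{Unif}[0,1]$.
> 2. Find the two solutions $t_-<t_+$ of $F(s)=F(x_i)+\zeta$.
> 3. Let $x'$ be $x$ with its $i$-th coordinate replaced by $(1-u)t_-+ut_+$.
> 4. Add $(V-\hat V_i)(x)-(V-\hat V_i)(x')$ to $w$, and set $x=x'$.

The function $F$ is convex and piecewise quadratic. Step 2 therefore needs only doubling and bisection over the knots, followed by the quadratic formula. This takes $O(\log(2+(t_+-t_-)/\delta))$ evaluations of $V$.

**Lemma 1.** *If $hL<1$, then $(x',w)=\mathcal T_V(x)$ satisfies*
$$\int e^{-V(x)}\,\mathbb E\big[e^w\varphi(x')\big]\,dx=\int e^{-V}\varphi\qquad\text{for all }\varphi\ge0. \tag{5}$$
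*Consequently BAIS satisfies (1) with equality, even given its examples, and $\mathbb Ee^{\mathcal L}=Z$. If the potentials are jointly $C^1$ in $x$ and a parameter $\lambda$, then so is $(x',w)$ when the random seeds are held fixed.*

## 4 Convergence Analysis

For suitable universal constants $c$ and $C_0$, we take
$$h\le\frac c{L\sqrt d},\quad \Lambda\ge3\log\frac{2B}{\mu h},\quad N=2+\Big\lceil\frac{2\Lambda}{\mu h}\Big\rceil,\quad r=\lceil C_0\kappa\Lambda\rceil,\quad \delta=\sqrt h\,e^{-r}. \tag{6}$$
None of these choices depends on the noise level.

### 4.1 Convergence in the Stochastic Setting

The transition is close to perfect and its correction is negligible.

**Lemma 2.** *Let $V\in\mathcal V$, $x\sim\nu$ and $(x',w)=\mathcal T_V(x)$. Under (6), we have $|w|\le B^{-2}$ and*
$$W_2(\mathrm{Law}(x'),\pi_V)\le\frac{W_2(\nu,\pi_V)+\mu^{-1/2}}{4\kappa B}.$$

Combining this with the schedule gives our main upper bound.

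**Theorem 1.** *Under Assumption 1 and (6), BAIS satisfies*
$$\mathrm{gap}\le\frac1B\left(4+\frac{54\kappa^2\big(\Delta^2+(3J+2)\sigma^2\big)}{\mu}\right).$$
*With equality in (6), the expected number of evaluations is*
$$K=O\big(\kappa^3d^{3/2}\Lambda^2(\Lambda+\log H)(J+1)B\big).$$
*In particular, $\mathrm{gap}=\tilde O(\kappa^5d^{3/2}H/K)$.*

The gap bound uses the transition only through (5) and Lemma 2. It therefore also holds for any invariant Markov kernel that is run long enough to satisfy Lemma 2.

There is no conflict with the inconsistency theorem of Zhang et al. (2021). Their sampler redraws the batch at every step, so its target keeps jumping. Along our path, the squared changes of the target have a vanishing sum.

### 4.2 The Price of Gradient Noise

For the lower bound, consider
$$U_\xi(\theta)=\tfrac\mu2|\theta|^2-\xi\cdot\theta,\qquad \xi\sim\mathcal N\big(m,\tfrac{\sigma^2}dI\big),\qquad m\text{ unknown}. \tag{7}$$
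This is Bayesian linear regression with an isotropic posterior and additive Gaussian gradient noise.

**Theorem 2.** *Let $K\ge\sigma^2/(\mu d)$ and $\alpha>0$. Suppose an algorithm draws at most $K$ examples from (7) and satisfies (1) for every $m$. Then its gap, averaged over $m\sim\mathcal N(0,\frac{\sigma^2}{\alpha Kd}I)$, is at least*
$$\frac1{1+\alpha}\cdot\frac{\sigma^2}{2\mu K}.$$
*In particular, its worst-case gap is at least $\sigma^2/(2\mu K)$.*

The algorithm may use unlimited computation, many particles or learned reverse kernels. The hard instances lie near the origin, since $\mathbb E|m|^2=\sigma^2/(\alpha K)$. So the rate in Theorem 1 is optimal in $K$ up to logarithms.

The constant in Theorem 2 is also sharp. Let $\bar g$ be the average of $\nabla U_\xi(0)$ over $K_1$ preliminary examples. Run BAIS on new examples with the potentials
$$\tilde U_\xi(\theta)=U_\xi(\theta)-(\nabla U_\xi(0)-\bar g)\cdot\theta,$$
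and form $\mathcal L=R-U(\theta_T)$ with the original $U$.

**Theorem 3.** *Suppose $\mu I\preceq\nabla^2U_\xi\preceq LI$, $p_0=\mathcal N(0,I/L)$ and $\sigma_0^2:=\mathbb E|\nabla U_\xi(0)-\nabla U(0)|^2<\infty$. For all $\alpha,\varepsilon\in(0,1]$, there are $K_1$ and $B$ for which this algorithm has gap at most $\varepsilon$ and uses, in expectation, at most*
$$(1+\alpha)\frac{\sigma_0^2}{2\mu\varepsilon}+\tilde O\!\left(\frac{\kappa^7d^{3/2}\big(d+|\nabla U(0)|^2/\mu\big)}{\alpha^2\varepsilon}\right)$$
*evaluations. The second term, including its logarithms, does not depend on $\sigma_0$.*

In model (7) we have $\sigma_0=\sigma$. When the noise is large, the cost of a small gap $\varepsilon$ is therefore $\sigma^2/(2\mu\varepsilon)$ to leading order. This cost is added to the cost of annealing and is not multiplied by a mixing time.

### 4.3 Convergence of Pathwise Gradients

A tight differentiable bound can still have useless derivatives, because differentiating through a long chain may amplify perturbations. We rule this out for strongly convex potentials. Let $\lambda$ be a scalar model parameter in an open interval. Vector parameters can be treated one coordinate at a time.

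**Assumption 2.** We have $p_0=\mathcal N(0,I/L)$, and each $U_\xi$ is $C^2$ in $(\theta,\lambda)$. For all $\xi$ and $\lambda$, the Hessian in $\theta$ lies between $\mu I$ and $LI$ and is $M$-Lipschitz in $\theta$. Moreover,
$$|\nabla U_\xi(0)|+|\partial_\lambda U_\xi(0)|\le G,\qquad|\nabla\partial_\lambda U_\xi(\theta)|\le G(1+|\theta|).$$

**Theorem 4.** *Under Assumption 2, fix $h\le c\min\{1/(L\sqrt d),\ \mu^2/(Md)^2\}$. There are constants $A$ and $C$, depending only on $d,\mu,L,M,G,h$, such that BAIS with $\Lambda=A\log(2B)$ satisfies $\mathbb E\,\partial_\lambda\hat{\mathcal L}=\partial_\lambda\mathbb E\hat{\mathcal L}$ and*
$$\mathbb E\big(\partial_\lambda\hat{\mathcal L}-\partial_\lambda\log Z\big)^2\le\frac{C\log^2(2B)}B=\tilde O(1/K).$$
*Here $\partial_\lambda\hat{\mathcal L}$ is the total derivative through the sampler, with seeds and examples fixed.*

This rate is also optimal up to logarithms. For $U_\xi=|\theta|^2/2-\lambda\xi$ with $\xi\in\{0,1\}$, estimating $\partial_\lambda\log Z$ is the same as estimating a Bernoulli mean.

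## 5 Related Works

The closest work is Zhang et al. (2021), which poses the problem, and its follow-up by Jankowiak and Phan (2022). The latter show that DAIS with one fixed mini-batch converges to a mixture of mini-batch posteriors. They propose learned surrogate likelihoods, whose guarantee retains a surrogate error. Cameron et al. (2019) and Gunawan et al. (2020) estimate the ML using approximate subsampled transitions or likelihoods. Tran et al. (2014) combine AIS with unbiased likelihood estimates, whereas subsampling directly supplies only unbiased log-likelihoods. We know of no earlier matching upper and lower rates for mini-batch evidence bounds.

Our allocation of work across levels is that of multilevel Monte Carlo (Giles, 2008). It has been applied to sequential samplers over discretization levels by Beskos et al. (2017), Del Moral et al. (2017) and Latz et al. (2018). Paths through growing data subsets appear in Chopin (2002) and van de Meent et al. (2014). Our path rescales each subset and can stop before seeing the whole dataset. The control variate in Theorem 3 is standard in subsampled MCMC (Baker et al., 2019), and $\hat V_i$ is Schoenberg's classical spline approximation.

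With full-batch access, Guo et al. (2026) bound the cost of Langevin AIS by order $\varepsilon^{-4}$ for relative error $\varepsilon$. Patel et al. (2026) prove $1/T$ bias and variance for AIS with exactly invariant kernels. For strongly log-concave targets, Ge et al. (2020) estimate $Z$ at cost $\varepsilon^{-2}$ with better dimension dependence than ours. These results do not treat mini-batches or pathwise derivatives. Chatterji et al. (2022) prove lower bounds for sampling with noisy gradients. Theorem 2 instead uses the requirement that the sample carry a valid weight.

## 6 Conclusion

Annealing is compatible with subsampling. A single differentiable chain reaches the optimal gap $\tilde O(1/K)$. For strongly log-concave models, its derivative converges at the same rate, and the leading cost of large noise is $\sigma^2/(2\mu\varepsilon)$ evaluations.

Our upper bounds reuse examples and evaluate their log-likelihoods. Subsampling permits both, but an oracle whose noise cannot be replayed does not. The constants $\mu$ and $L$ refer to individual examples and can be worse than those of the full posterior. We have not optimized the powers of $d$ and $\kappa$, and we report no experiments.

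## A Proofs

When analyzing Algorithm 2, we rescale space so that $h=1$. This replaces $\mu,L,M$ by $\mu h,Lh,Mh^{3/2}$ and leaves $\kappa$, $H$ and the gap unchanged. In these units, $L\le c/\sqrt d$ and $\delta=e^{-r}$.

We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ and $q=0.95$, and $\bar x$ for the minimizer of $V+|\cdot-y|^2/2$. The constant $C$ is universal except in the proof of Theorem 4. The estimates on slice updates, including Lemma 3, are derived independently in Appendix B.

### Proof of Lemma 1

Fix $y$ and $x_{-i}$. The function $F$ does not depend on $x_i$, and it is strongly convex by (B1). Steps 1–3 are a slice sampling update, so they preserve $e^{-F}$. Multiplying by the exponential of the correction in step 4 gives (5) for one update, with $V+|\cdot-y|^2/2$ in place of $V$.

This identity is preserved under composition, so it holds for all $r$ sweeps. Integrating over $y$ gives (5) for one proximal step, and hence for any number of them.

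Equality in (1) holds for $(\theta_0,V_0(\theta_0))$. It passes from step $k-1$ to step $k$ by (5) applied to $e^{V_k}\varphi$.

Finally, $F$ is jointly $C^1$, and $F'(t_\pm)\ne0$ because $\zeta>0$. Differentiability follows from the implicit function theorem. ∎

### Proof of Lemma 2

Let $\hat P$ be the kernel of one proximal step, and let $P$ be the ideal kernel that samples $Q_y$ exactly. Put $W=W_2(\nu,\pi_V)$. By (B1), one proximal step changes $w$ by at most $\bar w=4L\delta^2rd$.

*One step.* Fix $y$, and start a second copy of the sweeps at $\tilde x\sim Q_y$ with the same seeds. Apply Lemma 3(b) with $v=0$, $\dot y=0$ and $\dot\lambda=0$, and integrate along the segment from $x$ to $\tilde x$. Given both starting points, the two outputs are then within $\sqrt d\,q^r|x-\tilde x|$ in $L^2$.

By the fixed-$y$ version of (5), the second output has density at most $e^{\bar w}$ relative to $Q_y$. Since $Q_y$ is $\frac12$-strongly log-concave, its law is within $2\sqrt{\bar w}$ of $Q_y$ in $W_2$. Strong log-concavity also gives $\mathbb E|\tilde x-\bar x|^2\le2d$.

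Next, $|x-\bar x|\le2(|\nabla V(x)|+|x-y|)$, and $\mathbb E_{\pi_V}|\nabla V|^2\le Ld$ by integration by parts. For $x\sim\nu$ we conclude that
$$\|x-\bar x\|_2\le C\sqrt d\,(1+W),\qquad W_2(\nu\hat P,\nu P)\le\eta(1+W),\qquad \eta:=Cd^{3/2}q^r. \tag{A1}$$

*Many steps.* The argument for (3) gives $W_2(Q_y,Q_{y'})\le|y-y'|/(1-L)$. So $P$ is $e^{2L}$-Lipschitz in $W_2$. For large $C_0$ we have $\eta\le L$, and induction gives
$$1+W_2(\nu\hat P^n,\pi_V)\le e^{3Ln}(1+W),\qquad W_2(\nu\hat P^n,\nu P^n)\le n\eta e^{3Ln}(1+W). \tag{A2}$$

Chen et al. (2022, Theorem 3) prove that, under the log-Sobolev inequality, each ideal proximal step divides the KL divergence to $\pi_V$ by at least $(1+\mu h)^2$. Convexity of KL for the Gaussian step, followed by data processing, gives $\mathrm{KL}(\nu P\|\pi_V)\le W^2/2$. Talagrand's inequality now yields
$$W_2(\nu P^n,\pi_V)\le\mu^{-1/2}(1+\mu)^{-(n-1)}W .$$

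For $n\le2N\le10\Lambda/\mu$ we have $3Ln\le30\kappa\Lambda$. Also, $\sqrt d$ and $\kappa$ are at most $1/\mu\le e^\Lambda$. For large $C_0$, it follows that
$$W_2(\nu\hat P^n,\pi_V)\le2\mu^{-1/2}e^{-\Lambda}(1+W)\quad(N-1\le n\le2N),\qquad |w|\le2N\bar w\le e^{-\Lambda}. \tag{A3}$$
The lemma follows from $e^\Lambda\ge(2B/\mu)^3$. ∎

### Proof of Theorem 1

Condition on the examples. Let $\pi_k=\pi_{V_k}$ and $\nu_k=\mathrm{Law}(\theta_k)$, and define
$$a_k=\|\nabla g_k\|_{L^2(\pi_k)},\qquad b_k=W_2(\nu_k,\pi_k).$$
Write $|a|$ and $|b|$ for the Euclidean norms over $0\le k\le T$. Telescoping the normalizing constants in (4) gives
$$\log Z-\mathbb E\mathcal L=\sum_{k=0}^T\Big[\mathrm{KL}(\pi_k\|\pi_{k+1})+\pi_k(g_k)-\nu_k(g_k)\Big]-\sum_{k=1}^T\mathbb Ew_k .$$
The KL term is at most $a_k^2/2\mu$ by (3). Since $\|\nabla^2g_k\|_{\rm op}\le2L$, a Taylor expansion under an optimal coupling gives
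$$|\pi_k(g_k)-\nu_k(g_k)|\le a_kb_k+Lb_k^2\le\frac{a_k^2}{2\mu}+\frac32Lb_k^2 .$$

We have $b_0=0$. Lemma 2 and (3) give
$$b_k\le\frac{b_{k-1}+a_{k-1}/\mu+\mu^{-1/2}}{4\kappa B}.$$
Thus $|b|\le(|a|/\mu+\sqrt{2B/\mu})/(3\kappa B)$, and so $L|b|^2\le|a|^2/\mu+1/B$. The conditional gap is therefore at most
$$3|a|^2/\mu+4/B. \tag{A4}$$

To bound $|a|$, note that $\pi_k$ and $g_k$ depend on the same examples. We therefore compare with the nonrandom measure $\pi$. Put $A_{J+1}=U$, $T_{J+1}=1$ and $s_j=\|\nabla A_j-\nabla U\|_{L^2(\pi)}$. Then
$$s_{-1}=\Delta,\qquad s_{J+1}=0,\qquad \mathbb Es_j^2=\sigma^22^{-j}\quad(0\le j\le J).$$

For each of the $T_j$ increments in level $j$, we have $g_k=(A_{j-1}-A_j)/T_j$, and $V_k$ lies on the segment from $A_{j-1}$ to $A_j$. So (3) gives $W_2(\pi,\pi_k)\le(s_{j-1}+s_j)/\mu$. As $\nabla(A_{j-1}-A_j)$ is $2L$-Lipschitz,
$$a_k\le(1+2\kappa)(s_{j-1}+s_j)/T_j .$$
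Consequently,
$$\mathbb E|a|^2\le18\kappa^2\sum_{j=0}^{J+1}\frac{\mathbb Es_{j-1}^2+\mathbb Es_j^2}{T_j}=\frac{18\kappa^2\big(\Delta^2+(3J+2)\sigma^2\big)}B .$$
Substituting into (A4) proves the gap bound.

For the cost, Lemma 3(a), (A1) and (A2) bound the conditional mean of any slice width in transition $k$ by
$$Cd\,e^{30\kappa\Lambda}(1+b_{k-1}+a_{k-1}/\mu).$$
Its mean over the examples is at most $Cd\,e^{30\kappa\Lambda}\kappa\sqrt{H/\mu}$. By Jensen's inequality, one update uses $O(\kappa\Lambda+\log H)$ evaluations of $V_k$ on average. A transition has $2Nrd=O(\kappa^2d^{3/2}\Lambda^2)$ updates. Evaluating $V_k$ in level $j$ uses $2^j$ examples, and $\sum_{j\le J}2^jT_j=(J+1)B$. ∎

### Proof of Theorem 2

We may assume that all $K$ examples are drawn. Given them,
$$m\sim\mathcal N(\hat m,vI),\qquad v=\frac{\sigma^2}{(1+\alpha)Kd}<\mu ,$$
where $\hat m$ is the posterior mean. The output $(\theta,R)$ is conditionally independent of $m$ given the examples.

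The target is $\pi_m=\mathcal N(m/\mu,I/\mu)$. Let $\varphi_m$ be the density of the narrower Gaussian $\mathcal N\big(m/\mu,(1/\mu-v/\mu^2)I\big)$. Conditionally on the examples and the output,
$$\mathbb E[\varphi_m(\theta)\mid\cdot\,]=\pi_{\hat m}(\theta),\qquad \mathbb E[\log\pi_m(\theta)\mid\cdot\,]=\log\pi_{\hat m}(\theta)-\frac{dv}{2\mu}.$$

Apply (1) to $\varphi_m$ for each $m$, and average. The first identity gives $\mathbb E[e^R\pi_{\hat m}(\theta)]\le1$. By Jensen's inequality, $\mathbb E[R+\log\pi_{\hat m}(\theta)]\le0$. The average gap equals $-\mathbb E[R+\log\pi_m(\theta)]$, so the second identity shows that it is at least $dv/2\mu$. Letting $\alpha\downarrow0$ gives the worst-case statement. ∎

### Proof of Theorem 3

Condition on $\bar g$, and let $z=\bar g-\nabla U(0)$. The modified potentials have mean $\tilde U(\theta)=U(\theta)+z\cdot\theta$. Write $\tilde\pi=\pi_{\tilde U}$, and let $\tilde{\mathcal G}$ be the conditional gap for the target $\tilde U$.

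The conditional gap for $U$ is
$$\tilde{\mathcal G}+\mathrm{KL}(\tilde\pi\|\pi)+z\cdot(\mathbb E_{\tilde\pi}\theta-\mathbb E\theta_T).$$
The second term is at most $|z|^2/2\mu$ by (3). The third is at most $|z|(2\tilde{\mathcal G}/\mu)^{1/2}$ by (2) and Talagrand's inequality. The sum is thus at most $(\tilde{\mathcal G}^{1/2}+|z|/\sqrt{2\mu})^2$. Minkowski's inequality gives
$$\sqrt{\mathrm{gap}}\le(\mathbb E\tilde{\mathcal G})^{1/2}+\frac{\sigma_0}{\sqrt{2\mu K_1}} .$$
Take $K_1=1+\lfloor(1+\alpha)\sigma_0^2/(2\mu\varepsilon)\rfloor$. The last term is then at most $(1-\alpha/4)\sqrt\varepsilon$.

Every $\tilde U_\xi$ has gradient $\bar g$ at the origin. Therefore
$$|\nabla\tilde U_\xi-\nabla\tilde U|\le2L|\theta|,\qquad |\nabla V_0-\nabla\tilde U|\le|\bar g|+2L|\theta| .$$
Strong convexity gives $\mathbb E_{\tilde\pi}|\theta|^2\le2d/\mu+2|\bar g|^2/\mu^2$. So the modified problem has $\tilde H\le C\kappa^2(d+|\bar g|^2/\mu)$, and $\mathbb E|\bar g|^2\le|\nabla U(0)|^2+2\mu\varepsilon$.

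By Theorem 1, $\mathbb E\tilde{\mathcal G}\le\alpha^2\varepsilon/16$ for some
$$B=\tilde O\big(\kappa^4(d+|\nabla U(0)|^2/\mu)/(\alpha^2\varepsilon)\big).$$
The cost follows from Theorem 1 and $\mathbb E\log\tilde H\le\log\mathbb E\tilde H$. ∎

### Proof of Theorem 4

Constants may now depend on $d,\mu,L,M,G,h$, but not on $A$, $B$, $\lambda$ or the examples. We condition on the examples except where stated. Put $\tau=e^{-\Lambda}=(2B)^{-A}$, with $A$ large.

A dot denotes the derivative along a variation $(\dot x,\dot\lambda)$ of the starting point and the parameter, with seeds fixed. Iterating (B3) and (B4) bounds all states and derivatives, for fixed $B$, by polynomials in the starting point and the seeds, uniformly in $\lambda$. This justifies differentiating under expectations and proves the first claim.

*Step 1: one proximal step.* Let the step map $x$ to $x'$, so that $\dot y=\dot x$. The map $y\mapsto\bar x$ is $(1+\mu)^{-1}$-Lipschitz and is bounded by $C$ at $y=0$. Also $(1+\mu)^{-1}\le1-2\mu/3$. Lemma 3(a) therefore gives
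$$\|x'\|_{64}\le(1-\mu/2)|x|+C. \tag{A5}$$

Apply Lemma 3(b) with $v=(I+\nabla^2V(\bar x))^{-1}\dot x$. By (B2),
$$|\Gamma(z)|\le M(|z-\bar x|+4\delta)|\dot x|+C|\dot\lambda|(1+|z|).$$
Use Lemma 3(a), sum over the sweeps and average over $y$. For a universal constant $C_1$, this gives
$$\|\dot x'-v\|_{64}\le\big(C_1Md+Crq^r(1+|x|)\big)|\dot x|+C|\dot\lambda|(1+|x|).$$
The condition on $h$ ensures $C_1Md\le\mu/6$ in the rescaled units. Since $|v|\le|\dot x|/(1+\mu)$, we obtain
$$\|\dot x'\|_{64}\le(1-\mu/2)\,e^{\tau(1+|x|)}|\dot x|+C|\dot\lambda|(1+|x|). \tag{A6}$$

Taking $v=0$ instead bounds every intermediate derivative by $C(|\dot x|+|\dot\lambda|(1+|x|))$ in $L^{64}$. By (B1) and (B2), the step's contribution to $\dot w$ is at most $Cr\delta$ times this quantity.

*Step 2: many proximal steps.* Let $x_0=x,x_1,\dots$ be the states after successive proximal steps, in any stretch of the run. There are at most $n=4BN$ steps. By (A5), $\|x_t\|_{64}\le C(1+|x|)$.

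To control the exponential factor in (A6), we use a crude pathwise bound. Define
$$\Psi_k=V_k-V_k(0)+G^2/\mu+1\ \ge\ 1+\mu|\cdot|^2/4 .$$
A proximal step raises $\Psi_k$ by at most $|y-x|^2/2+\sum\zeta+\bar w$. A change of target in level $j$ multiplies it by at most $1+C/T_j$. Hence
$$1+|x_t|\le(2B)^C(1+|x|+\Xi),$$
where $\Xi$ is the sum of all the variables $|y-x|^2/2$ and $\zeta$. It has a Gamma law with unit scale and shape at most $nd(r+1)$.

Choose $A$ so that this shape, $(2B)^C$ and $128$ are all at most $\tau^{-1/8}$. Let $E_t=\exp\big(-\tau\sum_{s<t}(1+|x_s|)\big)$. The Gamma moment generating function gives $\|1/E_t\|_{64}\le Ce^{\sqrt\tau|x|}$. From (A6),
$$\|E_t\dot x_t\|_{64}\le(1-\mu/2)\|E_{t-1}\dot x_{t-1}\|_{64}+C|\dot\lambda|(1+|x|).$$
Set $\omega(x)=(1+|x|)e^{\sqrt\tau|x|}$. Hölder's inequality yields
$$\|\dot x_t\|_{32}\le C\omega(x)\big((1-\mu/2)^t|\dot x|+|\dot\lambda|\big),\qquad \|\dot w\|_{32}\le C\sqrt\tau\,\omega(x)(|\dot x|+|\dot\lambda|), \tag{A7}$$
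where $w$ is the total correction over the stretch.

In the actual run, $x_0\sim p_0$, $\dot x_0=0$ and $\dot\lambda=1$. There, (A7) and the same pathwise bound give
$$\|\omega(x_t)\|_{32}+\|\dot x_t\|_{32}\le C. \tag{A8}$$

*Step 3: the increments.* Fix the value $\lambda_0$ at which we differentiate. At $\lambda_0$, define
$$[g]=\sup_x\frac{|\nabla g(x)|+|\partial_\lambda g(x)|}{(1+|x|)^3},\qquad S=\sum_{k=0}^T[g_k]^2=\sum_{j=0}^{J+1}\frac{[A_{j-1}-A_j]^2}{T_j}.$$
The maps $(\nabla U_\xi,\partial_\lambda U_\xi)/(1+|x|)^3$ are $C$-Lipschitz and bounded by $C/(1+|x|)$. Apply Hoeffding's inequality on a $2^{-j}$-net of the ball of radius $2^j$. This gives $\mathbb E[A_j-U]^2\le C(j+1)2^{-j}$. With the expectation over the examples, we get
$$S\le C\ \text{ always},\qquad \mathbb ES\le C\log^2(2B)/B. \tag{A9}$$

*Step 4: forgetting the past.* Let $Y_k=\frac d{d\lambda}g_k(\theta_k;\lambda)$, and let $\mathcal F_k$ be the history through transition $k$. We claim that
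$$\Big\|\mathbb E[Y_k\mid\mathcal F_{k-1}]-\tfrac d{d\lambda}\pi_k(g_k)\Big\|_2\le C\sqrt\tau\,[g_k]. \tag{A10}$$
For $k=0$, with $\mathcal F_{-1}$ trivial, the left side vanishes.

For $k\ge1$, let $g=g_k-g_k(0;\lambda_0)$, so that $|g|\le[g](1+|x|)^4$ at $\lambda_0$. Define
$$\psi(x;\lambda)=\mathbb E\big[e^wg(x_N;\lambda)\big],$$
where $(x_N,w)$ results from $N$ proximal steps for $V_k$ started at $x$. By (5), $\pi_k(\psi)=\pi_k(g)$ for every $\lambda$.

The variation of $\psi$ is $\mathbb E[e^w(\nabla g\cdot\dot x_N+\dot\lambda\,\partial_\lambda g+g\dot w)]$. We have $|w|\le\tau$ and $(1-\mu/2)^N\le\tau$, so (A7) gives
$$|\nabla\psi|\le C\sqrt\tau\,[g]\,\omega^5,\qquad|\partial_\lambda\psi|\le C[g]\,\omega^5 .$$

Let $X$ be the state halfway through transition $k$. We make three comparisons, each with $L^2$ error at most $C\sqrt\tau\,[g]$.

1. Given the history up to $X$, the mean of $Y_k$ differs from $\partial_\lambda\psi(X)$ by at most $C\sqrt\tau\,[g]\,\omega(X)^5(1+|\dot X|)$. This follows from the formula for the variation of $\psi$. Now use (A8).

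2. Let $\nu$ be the law of $X$ given $\mathcal F_{k-1}$. By (5), $\pi_k\hat P$ is within $\bar w$ of $\pi_k$ in total variation. So (A3) with $n=N-1$ and Lemma 3(c) give $\mathrm{TV}(\nu,\pi_k)\le C\tau(1+|\theta_{k-1}|)$. By Cauchy–Schwarz,
$$|\nu(\partial_\lambda\psi)-\pi_k(\partial_\lambda\psi)|^2\le C\tau[g]^2(1+|\theta_{k-1}|)\,(\nu+\pi_k)(\omega^{10}).$$
Again use (A8).

3. Differentiating $\pi_k(\psi)=\pi_k(g)$ gives
$$\pi_k(\partial_\lambda\psi)=\tfrac d{d\lambda}\pi_k(g)+\mathrm{Cov}_{\pi_k}(\psi,\partial_\lambda V_k).$$
The Poincaré inequality and the bound on $\nabla\psi$ control the covariance.

Together these prove (A10).

*Step 5: summation.* For $s\in[0,1]$, put $V^s=V_k-sg_k$ and $\phi_k(s)=\partial_\lambda\log\int e^{-V^s}$. Then $\phi_k'(0)=\frac d{d\lambda}\pi_k(g_k)$, and
$$\phi_k''(s)=2\,\mathrm{Cov}(g_k,\partial_\lambda g_k)-\mathrm{Cum}(g_k,g_k,\partial_\lambda V^s),$$
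with the covariance and third joint cumulant taken under $\pi_{V^s}$. These measures have uniformly bounded moments, so $|\phi_k''|\le C[g_k]^2$. The differences $\phi_k(1)-\phi_k(0)$ telescope to $\partial_\lambda\log Z$. Therefore
$$\Big|\sum_k\tfrac d{d\lambda}\pi_k(g_k)-\partial_\lambda\log Z\Big|\le CS .$$

By (A8), $\mathbb EY_k^2\le C[g_k]^2$. The martingale sum $\sum_k(Y_k-\mathbb E[Y_k\mid\mathcal F_{k-1}])$ thus has second moment at most $CS$. Combining this with (4), (A7) and (A10) gives
$$\mathbb E(\partial_\lambda\mathcal L-\partial_\lambda\log Z)^2\le C(S+S^2+B^2\tau).$$
Take $A\ge3$ and average over the examples using (A9).

Finally, given the run, $\partial_\lambda(\hat{\mathcal L}-\mathcal L)$ is an average of $B$ independent centered terms. By (A8), its second moment is at most $C/B$. ∎

## B Other Derivations

We keep the units and notation of Appendix A.

### B.1 The Spline Approximation

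Consider $s\mapsto\sum_n\varphi(n\delta)\beta(s/\delta-n)$. For $\ell=0,1,2$, summation by parts writes its $\ell$-th derivative as a convex combination of $\ell$-th difference quotients of $\varphi$. That derivative is therefore an average of $\varphi^{(\ell)}$ over $[s-2\delta,s+2\delta]$, with weights independent of $\varphi$. For $\ell=2$ this holds away from the knots.

The operator also reproduces affine functions and commutes with derivatives in the other variables. Hence
$$|\hat V_i-V|\le2L\delta^2,\quad|\nabla\hat V_i-\nabla V|\le4L\delta,\quad|\partial_i^2\hat V_i|\le L,\quad|\nabla_{-i}\partial_i\hat V_i|\le L. \tag{B1}$$
Under Assumption 2, we also have
$$|\nabla\partial_i\hat V_i-\nabla\partial_iV|\le4M\delta,\quad|\partial_\lambda\partial_i\hat V_i|\le CG(1+|x|),\quad|\partial_\lambda(\hat V_i-V)|\le CG\delta(1+|x|). \tag{B2}$$

### B.2 One Slice Update

Let $t=x_i$, let $t_*$ minimize $F$, and put $F_0=F-F(t_*)$. Since $1-L\le F''\le1+L$,
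$$(1-L)(s-t_*)^2\le2F_0(s)\le(1+L)(s-t_*)^2,\qquad 2(1-L)F_0\le (F')^2\le2(1+L)F_0 .$$
Let $\chi=\sqrt{(1+L)/(1-L)}$. From $F_0(t_\pm)=F_0(t)+\zeta$ we obtain
$$\sqrt\zeta\le|t_\pm-t_*|\le\chi|t-t_*|+2\sqrt\zeta,\qquad|F'(t)|\le\chi|F'(t_\pm)|,\qquad t_+-t_-\le4|F'(t_\pm)|. \tag{B3}$$

Now differentiate $F(t_\pm)=F(t)+\zeta$ along a variation $(\dot x,\dot y,\dot\lambda)$. For any vector $v$, subtract $v_i\int_t^{t_\pm}F''$ from both sides. This gives
$$F'(t_\pm)(\dot t_\pm-v_i)=F'(t)(\dot t-v_i)-\int_t^{t_\pm}\Big[\nabla_{-i}\partial_i\hat V_i(z)\cdot(\dot x-v)_{-i}+\Gamma(z)\Big]ds, \tag{B4}$$
where $z=(x_{-i},s)$ and
$$\Gamma(z)=\nabla\partial_i\hat V_i(z)\cdot v+v_i-\dot y_i+\dot\lambda\,\partial_\lambda\partial_i\hat V_i(z).$$

### B.3 Repeated Sweeps

**Lemma 3.** *Fix the starting point $x$ and the value $y$, and let $x'$ be the result of $r$ sweeps. Below, $z$ ranges over the slice of the current update.*

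*(a) In sweep $s+1$, we have $\|\sup_z|z-\bar x|\|_{64}\le C\sqrt d\,(1+q^s|x-\bar x|)$. Also $\|x'-\bar x\|_{64}\le C\sqrt d\,(1+q^r|x-\bar x|)$.*

*(b) Fix a variation and a vector $v$. Let $D_s$ be the value of $\max_i\|\dot x_i-v_i\|_{64}$ after $s$ sweeps. Let $\Gamma_s$ be the largest value of $\|\sup_z|\Gamma(z)|\|_{64}$ in sweep $s+1$. Then $D_{s+1}\le qD_s+C\Gamma_s$, and during that sweep the maximum stays below $D_s+C\Gamma_s$.*

*(c) When the draw of $y$ is included, $\mathrm{TV}(\hat P(x,\cdot),\hat P(\tilde x,\cdot))\le Cd\,|x-\tilde x|$.*

*Proof.* We use two elementary facts.

First, suppose a variable is uniform on a subinterval of $[-\ell,\ell]$ that contains $0$. Then its $L^{64}$ norm is at most $65^{-1/64}\ell\le0.94\,\ell$. Choose $c$ so that $0.94\chi+4L\sqrt d\le q$.

Second, suppose that $d$ nonnegative numbers have maximum $D$. Replace them in turn, each by at most $q$ times the current maximum plus $f$. Then the maximum never exceeds $\max\{D,f/(1-q)\}$, and at the end it is at most $qD+f/(1-q)$.

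(a) Let $X$ be the current state and $D=\max_i\|X_i-\bar x_i\|_{64}$, so that $\|X-\bar x\|_{64}\le\sqrt d\,D$. Optimality of $\bar x$ and (B1) give $|F'(\bar x_i)|\le L(|X-\bar x|+4\delta)$. Hence
$$|t_*-\bar x_i|\le2L(|X-\bar x|+4\delta).$$
The new coordinate $t'$ is uniform on an interval containing $t_*$. By the first fact and (B3),
$$\|t'-\bar x_i\|_{64}\le0.94\chi D+2\|t_*-\bar x_i\|_{64}+C\le qD+C .$$
The second fact bounds $D$ through all sweeps. The bound on the slice follows from $|z-\bar x|\le|X-\bar x|+t_+-t_-$ and (B3).

(b) Divide (B4) by $F'(t_\pm)$, and combine the two equations with weights $1-u$ and $u$. The coefficient of $\dot t-v_i$ is
$$(1-u)\frac{F'(t)}{F'(t_-)}+u\frac{F'(t)}{F'(t_+)}.$$
The denominators have opposite signs. By (B3), this coefficient is uniform on a subinterval of $[-\chi,\chi]$ that contains $0$. Again by (B3), the remaining terms total at most $4L|\dot X-v|+4\sup_z|\Gamma(z)|$.

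So $\|\dot t'-v_i\|_{64}$ is at most $q$ times the current maximum plus $4\Gamma_s$. Apply the second fact.

(c) Couple the two Gaussian draws to agree, which fails with probability at most $|x-\tilde x|$. Use the same $\zeta$ in both chains. By (B3) and (B4) with $v=0$, the endpoints $t_\pm$ are $C$-Lipschitz in the current state. Each slice has length at least $\sqrt\zeta$.

The two uniform draws can therefore be made equal except with probability $C|x-\tilde x|\,\mathbb E\zeta^{-1/2}\le C|x-\tilde x|$. A success makes coordinate $i$ agree and does not increase the distance. After $d$ successes the two chains coincide, and a union bound finishes the proof. ∎
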